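# Near-Optimal Dimension-Free Privacy Cost of Non-convex and Non-smooth Learning with Sparse Models and a Trusted Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many records are needed to find, under differential privacy, a stationary point of a smooth loss plus a non-convex, non-smooth regularizer? We answer this question up to logarithmic factors when the server is trusted and the models are $k$-sparse, in the worst case over the regularizer and the ambient dimension $d$. Let each record's loss be $G$-Lipschitz and $\hat L$-smooth, let the average loss be $L$-smooth, and let the initial gap be at most $\Delta$. Put $M=\min\{\hat L\Delta/(G\alpha),\,L\Delta/\alpha^2\}$. We give an $(\epsilon,\delta)$-private proximal method that finds an $\alpha$-stationary point from $\tilde O(G\sqrt{k(1+M)}/(\epsilon\alpha))$ records, with no dependence on $d$. Our main result is a matching lower bound against all private algorithms, with unrestricted computation and data access. It holds even for convex losses. The optimal error therefore scales as $(\sqrt k/(n\epsilon))^{2/3}$ when every record is smooth, and as $(\sqrt k/(n\epsilon))^{1/2}$ when only the average is. The lower bound uses a specially constructed constraint set, and assumes large $M$, $d\ge2^Mk$, $k\gtrsim\log M$, $\alpha\lesssim G/\log^2M$, $\epsilon\le1$ and $\delta\lesssim1/(n\log M)$. It does not settle the unregularized problem or the plain top-$k$ constraint.

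## I. Introduction

Li, Huang, Wang, Chi and Quek [1] study federated learning (FL) with a smooth non-convex loss, a non-smooth and possibly non-convex regularizer, differential privacy (DP), and sparsified models. One reason they give for sparsifying is that a smaller model should suffer less from privacy noise. Their convergence theorem covers the method without sparsification, and it bounds the error of one particular algorithm. Two questions remain. Can the sparsity $k$ replace the dimension $d$ in the cost of privacy? And what is the smallest cost that any algorithm can achieve?

The second question runs into a known gap. With $n$ records and a trusted server, variance-reduced methods reach a gradient norm of order $(\sqrt d/(n\epsilon))^{2/3}$, while the standard lower bound is $\sqrt d/(n\epsilon)$ [2]. The upper bound pays for every step of a long descent. The lower bound pays for a single mean estimate. Since only the final model is released, an algorithm that sees all the data might avoid paying for the descent.

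We show that for sparse models with a general regularizer, in high enough dimension, it cannot.

### A. Related Work

Arora et al. [2] and Tran and Cutkosky [3] obtained the exponent $2/3$ for smooth losses. The lower bound $\sqrt d/(n\epsilon)$ of [2] is tight for convex losses, up to logarithms. Lowy, Ghafelebashi and Razaviyayn [4] extended the upper bound to convex regularizers and untrusted servers. Lowy, Ullman and Wright [5] identify the optimal sample complexity as a fundamental open problem. They reach $\tilde O(d^{2/3}/(n\epsilon))$ when a known bounded set contains an approximate minimizer. The published lower bounds known to us for unrestricted algorithms with a trusted server give a sample size only of order $1/\alpha$.

Weaker dependence on $d$ is known for generalized linear models [6] and for sparse per-record gradients [7]. We assume neither.

Our algorithm combines known ideas: recursive gradient estimators [8], [9], their use with non-convex regularizers [10], and the thresholding of noisy counts in private histograms [11]. The last step of our lower bound is a standard fingerprinting argument [12], [13]. Local search has been encoded in stationary points to prove computational hardness [14], and our multiscale encoding is in the spirit of Bourgain's embedding of trees in Hilbert space [15]. The new ingredient is a construction that forces every approximate stationary point, saddles included, to reveal nearly $kM$ statistics through only $k$ nonzero coordinates.

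### B. Contributions

- **A lower bound for all algorithms** (Theorem 3). In the parameter range stated in the abstract, some constraint set of $k$-sparse vectors requires $\tilde\Omega(G\sqrt{kM}/(\epsilon\alpha))$ records. This is of order $\alpha^{-3/2}$ for smooth records, and $\alpha^{-2}$ when only the average is smooth.
- **A matching algorithm** (Theorems 1 and 2). For every regularizer with a $k$-sparse domain, a trusted server attains this sample size up to logarithmic factors, in $O(1+L\Delta/\alpha^2)$ rounds. There is no $\log d$ factor, which is essential for matching the lower bound.
- **The role of the dimension** (Proposition 1). An inefficient method needs only $\tilde O(Gk\log d/(\epsilon\alpha))$ records for the criterion in our lower bound. For polylogarithmic $k$, that bound therefore cannot hold in polynomial dimension.

**Synopsis:** Section II defines the problem and Section III gives the algorithm. Sections IV and V state the upper and lower bounds, and Section VI concludes. Proofs are in the appendices.

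| Notation | Meaning |
|---|---|
| $\Vert x\Vert$, $\Vert x\Vert_0$ | Euclidean norm; number of nonzero entries |
| $[T]$, $(x)_+$ | $\{1,\dots,T\}$; $\max\{x,0\}$ |
| $\mathbf e_u$ | Basis vector of coordinate $u$ |
| $c$, $C$ | Small and large positive absolute constants |

## II. Preliminaries

### A. Federated Learning

The clients together hold a dataset $\mathcal D=(z_1,\dots,z_n)$. With a trusted server they consider

$$\min_{x\in\mathbb R^d}\ F(x)=f_{\mathcal D}(x)+h(x),\qquad f_{\mathcal D}(x)=\frac1n\sum_{i=1}^nf(x;z_i).\tag{1}$$

The loss $f$, the regularizer $h$ and the initial model $x^0$ are public. Sparsity is part of $h$, which equals $+\infty$ when $\|x\|_0>k$. An example is an $\ell_1$ penalty plus the constraint $\|x\|_0\le k$. Its proximal map is soft thresholding followed by top-$k$ selection, as in the server step of [1].

A function is *$L$-smooth* if its gradient is $L$-Lipschitz. Suppose $f_{\mathcal D}$ is $L$-smooth. The *slope* of $F$ at $x\in\operatorname{dom}h$ is

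$$S(x)=\limsup_{y\to x}\frac{(F(x)-F(y))_+}{\|x-y\|}.$$

**Definition 1.** A point $x\in\operatorname{dom}h$ is *$\alpha$-stationary* if

$$h(y)+\langle\nabla f_{\mathcal D}(x),y-x\rangle+L\|y-x\|^2\ \ge\ h(x)-\alpha\|y-x\|\quad\text{for all }y.\tag{2}$$

A point is *weakly $\alpha$-stationary* if it is within distance $\alpha/L$ of some $x\in\operatorname{dom}h$ with $S(x)\le\alpha$.

Our algorithm achieves the first notion, and our lower bound applies to the second. The usual criteria lie between them. Below, $\partial$ is the limiting subdifferential, and $\operatorname{prox}_{h/\rho}(v)$ is the set of minimizers of $h+\frac\rho2\|\cdot-v\|^2$.

**Lemma 1.** Let $h$ be proper and lower semicontinuous, $\rho\ge4L$, and $x^+\in\operatorname{prox}_{h/\rho}(x-\nabla f_{\mathcal D}(x)/\rho)$.

(a) If $x$ is $\alpha$-stationary, then $S(x)\le\alpha$, $\operatorname{dist}(0,\partial F(x))\le\alpha$ and $\rho\|x-x^+\|\le4\alpha$.

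(b) If $\operatorname{dist}(0,\partial F(x))\le\alpha$ or $\rho\|x-x^+\|\le\alpha$, then $x$ is weakly $2\alpha$-stationary.

*Proof:* Appendix A. ∎

### B. Differential Privacy

**Definition 2** [16]. An algorithm $\mathcal A$ is *$(\epsilon,\delta)$-DP* if

$$\mathbb P[\mathcal A(\mathcal D)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(\mathcal D')\in O]+\delta$$

for all events $O$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

Throughout, $0<\epsilon\le1$, $0<\delta<1$ and $0<\alpha\le G$.

## III. Proposed Privacy-Preserving Proximal Method

The method uses the constants $G,L,\hat L,\Delta,k$ of Section IV-A. Set

$$\tau=\frac{\alpha}{102\sqrt k},\quad\beta=\min\Big\{1,\frac{\hat L\alpha}{LG}\Big\},\quad R=1+\frac{144L\Delta}{\alpha^2},\quad\sigma^2=\frac{\tau^2}{2\ln\big(32R^2G^2/(\tau^2\delta)\big)}.$$

Let $\operatorname{clip}$ project each coordinate onto $[-\tau,\tau]$. Let $\operatorname{thr}$ set to zero each coordinate of magnitude at most $2\tau$. Fix a measurable selection of the proximal map.

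**Algorithm 1.** For $t=0,1,\dots$:

1. *Client side:* send the sum of the local gradients at $x^t$ to the server.
2. *Server side:* if $t=0$, draw $\zeta^0\sim\mathcal N(0,\sigma^2I)$. Otherwise set $\zeta^t=(1-\beta)\zeta^{t-1}+\xi^t$ with fresh $\xi^t\sim\mathcal N(0,\beta\sigma^2I)$.
3. Set $g^t=\operatorname{thr}\big(\nabla f_{\mathcal D}(x^t)+\operatorname{clip}(\zeta^t)\big)$.
4. Compute and broadcast $x^{t+1}\in\operatorname{prox}_{h/(2L)}(x^t-g^t/(2L))$. Put $s_t=\|x^{t+1}-x^t\|$.
5. If $s_t\le\alpha/(6L)$, return $x^{t+1}$. Otherwise, if $\sum_{j\le t}s_j^2>4\Delta/L$, abort and return $x^0$.

Three properties hold on every dataset and for every realization of the noise.

- **(P1)** There are at most $R$ rounds, by step 5. Every broadcast model is $k$-sparse.
- **(P2)** $\|g^t-\nabla f_{\mathcal D}(x^t)\|_\infty\le3\tau$. Hence $|\langle g^t-\nabla f_{\mathcal D}(x^t),v\rangle|\le\alpha\|v\|/24$ for every $2k$-sparse $v$.
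- **(P3)** If $|\nabla_jf_{\mathcal D}(x^t)|\le\tau$, then $g_j^t=0$. The noise therefore matters in at most $G^2/\tau^2$ coordinates per round.

## IV. Privacy and Convergence Analysis

### A. Assumptions

**Assumption 1 (Records).** Each $f(\cdot;z)$ is differentiable, $G$-Lipschitz and $\hat L$-smooth on $\mathbb R^d$. Here $\hat L\in[L,\infty]$, and $\hat L=\infty$ imposes no smoothness condition.

**Assumption 2 (Regularizer).** The function $h$ is proper, lower semicontinuous and bounded below. Its domain consists of $k$-sparse vectors and contains $x^0$.

**Assumption 3 (Dataset).** The average $f_{\mathcal D}$ is $L$-smooth, and $F(x^0)-\inf F\le\Delta$.

Privacy is required on all datasets, and accuracy on those that satisfy Assumption 3. The case $\hat L=\infty$ is the one closest to [1], which assumes smoothness only for client-level losses. Define

$$M=\min\Big\{\frac{\hat L\Delta}{G\alpha},\ \frac{L\Delta}{\alpha^2}\Big\}.$$

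### B. Privacy Analysis

**Theorem 1.** Under Assumptions 1 and 2, for every $d$, the sequence of all models produced by Algorithm 1 is $(\epsilon,\delta)$-DP provided that

$$n\ \ge\ C\,\frac{G\sqrt{k(1+M)}}{\epsilon\alpha}\,\ln\frac{2k(G^2+L\Delta)}{\alpha^2\delta}.\tag{3}$$

*Proof:* Appendix B. ∎

### C. Convergence Analysis

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 never aborts. It always returns an $\alpha$-stationary point within $1+144L\Delta/\alpha^2$ rounds.

*Proof:* Appendix B. ∎

**Remark 1.** Each round uses one full gradient and one proximal step. The uplink is not compressed. The guarantee in Theorem 1 covers the positions of the nonzero coordinates as well as their values.

## V. A Lower Bound for All Private Algorithms

### A. Main Result

**Theorem 3.** There are absolute constants $c>0$ and $\ell_0$ with the following property. Let $\ell\ge\ell_0$ be an integer, let $T=2^\ell$, and suppose that

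$$\ell^3T\le cM,\qquad\ell^2\alpha\le cG,\qquad k\ge2\ell+10,\qquad d\ge64^Tk,\qquad\delta\le\frac c{n\ell}.\tag{4}$$

Then there is an instance $(f,h,x^0)$ satisfying Assumptions 1 and 2, with every $f(\cdot;z)$ convex and $h$ the indicator of a compact set, for which the following holds. If an $(\epsilon,\delta)$-DP algorithm returns a weakly $\alpha$-stationary point with probability at least $2/3$ on every size-$n$ dataset satisfying Assumption 3, then

$$n\ \ge\ \frac{c\,G\sqrt{kT}}{\epsilon\,\alpha\,\ell^{7/2}}.$$

*Proof:* Appendix C. ∎

Taking the largest $\ell$ with $\ell^32^\ell\le cM$ gives the following.

**Corollary 1.** Suppose $M\ge C$, $\alpha\le cG/\ln^2M$, $k\ge C\ln M$, $d\ge2^Mk$ and $\delta\le c/(n\ln M)$. In the worst case over instances satisfying Assumptions 1–3, the sample size (3) is sufficient, and

$$n\ \ge\ \frac{c\,G\sqrt{kM}}{\epsilon\,\alpha\,\ln^5M}$$

is necessary.

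In this range, and up to factors polylogarithmic in $k$, $G/\alpha$, $L\Delta/\alpha^2$ and $1/\delta$, the two extreme cases are:

| Smoothness | Optimal sample size | Corresponding error |
|---|---|---|
| Every record ($\hat L=L$) | $\sqrt{kGL\Delta}/(\epsilon\alpha^{3/2})$ | $(GL\Delta)^{1/3}\big(\sqrt k/(n\epsilon)\big)^{2/3}$ |
| Average only ($\hat L=\infty$) | $G\sqrt{kL\Delta}/(\epsilon\alpha^2)$ | $(G^2L\Delta)^{1/4}\big(\sqrt k/(n\epsilon)\big)^{1/2}$ |

**Remark 2.** Theorem 3 uses only the privacy of the final model. It therefore covers any number of rounds or local steps, hidden dual variables, and protocols with an untrusted server.

### B. Idea of the Construction

We first design a local search problem whose approximate local minima reveal the signs of $T$ hidden means, except for means close to zero. Turning it into an instance of (1) raises two obstacles.

First, its potential varies by order $T$, while each loss must have bounded gradient. We store a delayed summary of the search history at $\log T$ time scales. This expresses the potential through $O(\log T)$ slowly moving coordinates with bounded coefficients.

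Second, if moves are drawn as line segments, a move with nearly zero gain creates spurious stationary points. We let both candidate moves be tried together in a triangle. A move is completed only along a curve that descends for every dataset.

Running about $k/\log T$ copies then exposes about $kT/\log T$ means.

### C. The Role of the Dimension

**Proposition 1.** Under Assumptions 1–3, an inefficient $(\epsilon,0)$-DP algorithm returns a weakly $\alpha$-stationary point with probability at least $2/3$ whenever

$$n\ge C\,\frac{Gk}{\epsilon\alpha}\,\ln\big(2d(1+L\Delta/\alpha^2)\big).$$

*Proof:* Appendix E. ∎

So the bound of Corollary 1 requires $\ln d\gtrsim\sqrt{M/k}$, up to logarithmic factors.

## VI. Conclusions

For sparse models with a general non-convex regularizer, we have determined the dimension-free cost of privacy up to logarithmic factors, in the range of Corollary 1. No algorithm improves on the exponent $2/3$ when records are smooth, or on $1/2$ when only their average is.

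The hard regularizer is specially constructed and the dimension is exponential. The optimal rates for $h=0$, for convex $h$, for the plain top-$k$ constraint, and in polynomial dimension are not determined here.

## Appendix A. Proof of Lemma 1

(a) By (2) and smoothness, $x$ minimizes $F+\alpha\|\cdot-x\|+\frac{3L}2\|\cdot-x\|^2$. This gives $S(x)\le\alpha$. Fermat's rule and the sum rule for a locally Lipschitz summand [17, Theorem 10.1 and Exercise 10.10] give $\operatorname{dist}(0,\partial F(x))\le\alpha$.

By the definition of $x^+$,

$$h(x^+)+\langle\nabla f_{\mathcal D}(x),x^+-x\rangle+\tfrac\rho2\|x^+-x\|^2\le h(x).$$

Comparing with (2) yields $(\rho/2-L)\|x^+-x\|\le\alpha$, and $\rho/2-L\ge\rho/4$.

(b) If $\operatorname{dist}(0,\partial F(x))\le\alpha$, then points arbitrarily close to $x$ have Fréchet subgradients of norm at most $2\alpha$. Their slope is at most $2\alpha$.

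For the other case, let $q(y)=\langle\nabla f_{\mathcal D}(x),y\rangle+\frac\rho2\|y-x\|^2$. Since $x^+$ minimizes $h+q$,

$$S(x^+)\le\|\nabla(f_{\mathcal D}-q)(x^+)\|\le(L+\rho)\|x^+-x\|\le2\alpha.$$

Also $\|x^+-x\|\le\alpha/\rho\le2\alpha/L$. ∎

## Appendix B. Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

Fix neighboring datasets $\mathcal D,\mathcal D'$, and put

$$J(x)=\{j:\ \max(|\nabla_jf_{\mathcal D}(x)|,|\nabla_jf_{\mathcal D'}(x)|)>\tau\}.$$

Then $|J(x)|\le2G^2/\tau^2$. For $\mathcal E\in\{\mathcal D,\mathcal D'\}$, define an *auxiliary run* on $\mathcal E$ by changing step 3. It forms $Y^t=\nabla f_{\mathcal E}(x^t)+\zeta^t$, and sets $g^t=\operatorname{thr}(Y^t)$ on $J(x^t)$ and $g^t=0$ elsewhere.

*The auxiliary run is close to the real run.* Give both the same noise. By (P3), they agree until some $j\in J(x^t)$ has $|\zeta_j^t|>\tau$.

The sequences $(\zeta_j^t)_t$ are independent and identically distributed over $j$. Each term is a centered Gaussian of variance at most $\sigma^2$. Call $j$ *bad* if its sequence leaves $[-\tau,\tau]$ in the first $\lfloor R\rfloor$ rounds. This has probability at most $2Re^{-\tau^2/(2\sigma^2)}$.

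In the auxiliary run, reveal the whole sequence of coordinate $j$ when $j$ first belongs to $J(x^t)$. The next coordinate to be revealed is determined by the sequences already revealed, so its own sequence is fresh. At most $2RG^2/\tau^2$ coordinates are revealed. The two runs therefore differ with probability at most

$$\frac{4R^2G^2}{\tau^2}e^{-\tau^2/(2\sigma^2)}=\frac\delta8.$$

*The two auxiliary runs are indistinguishable.* In both, the models and stopping decisions are the same functions of $(Y^t)$. For $t\ge1$,

$$Y^t=(1-\beta)Y^{t-1}+\big[\nabla f_{\mathcal E}(x^t)-(1-\beta)\nabla f_{\mathcal E}(x^{t-1})\big]+\xi^t.$$

Let $u_t$ be the difference between the conditional means of $Y^t$ under the two datasets, divided by the conditional standard deviation. Set $u_t=0$ after termination. Then $\|u_0\|\le2G/(n\sigma)$. Round $t\ge1$ occurs only if $s_{t-1}>\alpha/(6L)$ and $\sum_{j<t}s_j^2\le4\Delta/L$.

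If $\beta<1$, then $M=\hat L\Delta/(G\alpha)$ and $\beta G<6\hat Ls_{t-1}$. The bracket is an average of $n$ terms, each of norm at most $\hat Ls_{t-1}+\beta G\le7\hat Ls_{t-1}$. Hence

$$\sum_{t\ge1}\|u_t\|^2\le\frac{196\hat L^2}{n^2\beta\sigma^2}\cdot\frac{4\Delta}L=\frac{784\,G^2M}{n^2\sigma^2}.$$

If $\beta=1$, then $M=L\Delta/\alpha^2$. There are at most $144M$ rounds with $t\ge1$, each with $\|u_t\|\le2G/(n\sigma)$. In both cases, surely,

$$\sum_t\|u_t\|^2\le V^2,\qquad V=\frac{28G\sqrt{1+M}}{n\sigma}.$$

Condition (3) gives $V\le\epsilon/\sqrt{8\ln(2/\delta)}$.

Under $\mathcal D$, the log-likelihood ratio of the sequence $(Y^t)$ is $\sum_t(\langle u_t,N_t\rangle+\|u_t\|^2/2)$. Here $N_t$ is a fresh standard Gaussian vector and $u_t$ depends only on the past. Successive conditioning gives $\mathbb E\exp(\lambda\sum_t\langle u_t,N_t\rangle)\le e^{\lambda^2V^2/2}$ for all $\lambda$. With probability at least $1-\delta/2$, the log-likelihood ratio is thus at most

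$$V^2/2+V\sqrt{2\ln(2/\delta)}\le\epsilon.$$

So the auxiliary runs satisfy the $(\epsilon,\delta/2)$ inequality. The real runs satisfy it with additive term $\delta/2+(1+e^\epsilon)\delta/8\le\delta$. ∎

### B. Proof of Theorem 2

The point $x^{t+1}$ minimizes $h(y)+\langle g^t,y-x^t\rangle+L\|y-x^t\|^2$. Compare it with $y=x^t$, and use smoothness and (P2):

$$F(x^{t+1})\le F(x^t)-\tfrac L2s_t^2+\tfrac\alpha{24}s_t.$$

If $s_t>\alpha/(6L)$, the decrease is at least $Ls_t^2/4$. The squares of these steps sum to at most $4\Delta/L$, so the algorithm does not abort. By (P1), it returns some $x=x^{t+1}$ with $s_t\le\alpha/(6L)$.

For $y\in\operatorname{dom}h$, expanding the minimality of $x$ gives

$$h(y)+\langle g^t+2L(x-x^t),y-x\rangle+L\|y-x\|^2\ge h(x).$$

The vector $y-x$ is $2k$-sparse. Replacing $g^t+2L(x-x^t)$ by $\nabla f_{\mathcal D}(x)$ therefore changes the inner product by at most $(\alpha/24+3Ls_t)\|y-x\|\le\alpha\|y-x\|$. This proves (2). ∎

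## Appendix C. Proof of Theorem 3

Put

$$r=2\ell+10,\qquad\eta=\frac1{24\ell},\qquad\nu=\frac\eta{24}.$$

Let $\varphi$ be the Huber function: $\varphi(x)=x^2/2$ for $|x|\le1$, and $\varphi(x)=|x|-1/2$ otherwise. Call $a\in\{\pm1\}^T$ *consistent* with $\theta\in[-1,1]^T$ if $a_t\theta_t>-1/4$ for all $t$. We use two lemmas, proved in Appendix D.

**Lemma 2 (One block).** There exist

- an index set $U$ with $|U|\le64^T$,
- a nonempty compact set $X_0\subset\mathbb R^U$ of $r$-sparse vectors,
- continuous weights $\mathbf c:[-2,2]^T\to[-30,30]^U$, and
- a decoder $\operatorname{dec}:\mathbb R^U\to\{\pm1\}^T$

with the following properties.

(i) $\sum_u\varphi(x_u)=2T+6$ for all $x\in X_0$.

(ii) Let $\theta\in[-1,1]^T$, and let $z_1,\dots,z_m$ satisfy $\|z_i-\theta\|_\infty\le\nu$. Put $E(x)=\frac1m\sum_i\sum_u\mathbf c_u(z_i)\varphi(x_u)$. Every $x\in X_0$ is of at least one of two types.

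- *Revealing:* $\operatorname{dec}(x')$ is consistent with $\theta$ whenever $\|x'-x\|<3/4$.
- *Descending:* for all small $s>0$, some $x_s\in X_0$ satisfies $\|x_s-x\|\le2\sqrt r\,s$ and $E(x_s)\le E(x)-\eta s/4$.

**Lemma 3 (Fingerprinting).** Let $\theta$ be uniform on $[-1,1]^Q$. For $i\in[m]$ let $z_i=\theta+\nu\xi_i$. The entries of the $\xi_i$ are independent of each other and of $\theta$, with density $\cos^2(\pi\xi/2)$ on $[-1,1]$. If $a\in\{\pm1\}^Q$ is the output of an $(\epsilon,\delta)$-DP algorithm on $(z_1,\dots,z_m)$, then

$$\mathbb E\langle a,\theta\rangle\le\frac{\pi m}\nu\big(\epsilon\sqrt Q+\delta Q\big).$$

**The instance.** Set

$$K=\lfloor k/r\rfloor,\quad p=\frac{5760\,r\alpha}{\eta G},\quad m=\lceil pn\rceil,\quad L'=\min\{\hat L,L/p\},\quad\lambda=\frac G{L'\sqrt k}.$$

By (4), $K\ge k/(2r)$ and $p\le C\ell^2\alpha/G\le1$. In particular, $m\le n$.

Split $K|U|\le d$ coordinates into blocks $x^{(1)},\dots,x^{(K)}\in\mathbb R^U$. Let $X$ consist of the vectors with every block in $\lambda X_0$ and all remaining coordinates zero. These vectors are $k$-sparse. Let $h$ be $0$ on $X$ and $+\infty$ elsewhere, and choose any $x^0\in X$.

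A record is either a null symbol, whose loss is zero, or a vector $z=(z^{(1)},\dots,z^{(K)})\in[-2,2]^{KT}$. For the latter define

$$\tilde f(x;z)=\frac{pn}m\cdot\frac{L'\lambda^2}{60}\sum_{j=1}^K\sum_{u\in U}\big(\mathbf c_u(z^{(j)})+30\big)\,\varphi\big(x_u^{(j)}/\lambda\big),$$

$$f(x;z)=\inf_y\big\{\tilde f(y;z)+G\|x-y\|\big\}.$$

The function $\tilde f(\cdot;z)$ is nonnegative, convex and $(pn/m)L'$-smooth. Each partial derivative has magnitude at most $L'\lambda=G/\sqrt k$, and vanishes when its coordinate is zero. So $\|\nabla\tilde f\|\le G$ on $X$, and convexity gives $f=\tilde f$ on $X$.

The conjugate of $f(\cdot;z)$ is the conjugate of $\tilde f(\cdot;z)$ restricted to the ball of radius $G$. Restriction preserves strong convexity. Hence $f(\cdot;z)$ is convex, $G$-Lipschitz and $(pn/m)L'$-smooth on $\mathbb R^d$. Since $pn/m\le1$, Assumptions 1 and 2 hold.

**The datasets.** Draw $\theta,z_1,\dots,z_m$ as in Lemma 3 with $Q=KT$, and add $n-m$ null records. Then $f_{\mathcal D}$ is $pL'$-smooth, and $pL'\le L$. Using Lemma 2(i) and $2T+6\le5T$, on $X$ we have

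$$0\le F\le5pL'\lambda^2KT\le\frac{5pG^2T}{L'r}\le C\ell T\max\Big\{\frac{G\alpha}{\hat L},\frac{\ell^2\alpha^2}L\Big\}\le\frac{C\ell^3T}M\,\Delta\le\Delta.$$

So every such dataset satisfies Assumption 3. Lemma 2(i) also shows that on $X$,

$$F(x)=\text{const}+\frac{pL'\lambda^2}{60}\sum_{j=1}^KE_j\big(x^{(j)}/\lambda\big),$$

where $E_j$ is the function $E$ for block $j$.

**Stationary points reveal most blocks.** Suppose that $K'\ge K/64$ of the rescaled blocks of $x\in X$ are descending. Move all of them with the same parameter $s$. The distance moved is at most $2\lambda\sqrt{rK'}\,s$, and $F$ falls by at least $pL'\lambda^2K'\eta s/240$. Since $K'/k\ge1/(128r)$,

$$S(x)\ge\frac{pG\eta}{480\sqrt r}\sqrt{\frac{K'}k}>\frac{pG\eta}{5760\,r}=\alpha.$$

Now let $\hat x$ be weakly $\alpha$-stationary, so that $\|\hat x-x\|\le\alpha/L$ for some $x\in X$ with $S(x)\le\alpha$. Fewer than $K/64$ blocks of $x$ fail to be revealing. Since $L'\le L/p$, the number of blocks with $\|\hat x^{(j)}-x^{(j)}\|\ge3\lambda/4$ is at most

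$$\frac{16\alpha^2}{9L^2\lambda^2}\le\frac{16\alpha^2k}{9G^2p^2}=\frac{16\eta^2k}{9(5760r)^2}\le\frac K{64}.$$

Thus $\operatorname{dec}(\hat x^{(j)}/\lambda)$ is consistent with $\theta^{(j)}$ for all but at most $K/32$ blocks.

**Conclusion.** Decode every block of the algorithm's output to obtain $a\in\{\pm1\}^Q$. This is an $(\epsilon,\delta)$-DP function of $z_1,\dots,z_m$. When the algorithm succeeds,

$$\langle a,\theta\rangle\ge\|\theta\|_1-2\sum_t|\theta_t|\,\mathbf 1\{|\theta_t|<1/4\}-\frac Q{16}.$$

When it fails, $\langle a,\theta\rangle\ge-\|\theta\|_1$. Success has probability at least $2/3$ given $\theta$ and the data. Therefore

$$\mathbb E\langle a,\theta\rangle\ge\frac Q6-\frac Q{16}-\frac Q{16}=\frac Q{24}.$$

By (4) and $m\le n$, we have $\pi m\delta/\nu\le1/48$. Lemma 3 then gives

$$m\ge\frac{\nu\sqrt{KT}}{48\pi\epsilon}.$$

For $\ell\ge\ell_0$ the right side is at least $2$, so $pn\ge m-1\ge m/2$. Substituting $p\le C\ell^2\alpha/G$, $\nu=1/(576\ell)$ and $K\ge k/(2r)$ proves the theorem. ∎

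## Appendix D. Proofs of the Key Lemmas

### A. Proof of Lemma 2

**Step 1: a local search problem.** A *vertex* is a pair $b=(a,I)$, where $a\in\{\pm1\}^T$ and $I$ is a dyadic subinterval of $[T]$. There are $2^T(2T-1)\le4^T$ vertices. Each has two successors $b_1,b_2$, both different from $b$.

- If $|I|>1$, the successors replace $I$ by its two halves.
- If $I=\{t\}$, then $b_1=(a,[T])$ and $b_2=(a',[T])$, where $a'$ is $a$ with entry $t$ flipped.

For $z\in[-2,2]^T$, define

$$\mu_z(a,I)=\max_{t\in I}(-a_tz_t),\qquad\Phi_z(a,I)=-\langle a,z\rangle-\tfrac12\mu_z(a,I)-\eta\log_2\frac T{|I|}.$$

For $q\in\{1,2\}$, let $\gamma_q(b;z)=\Phi_z(b_q)-\Phi_z(b)$. If $|I|>1$, then

$$\gamma_q=\tfrac12\big(\mu_z(b)-\mu_z(b_q)\big)-\eta,$$

so $\min_q\gamma_q=-\eta$. If $I=\{t\}$, put $v=-a_tz_t$. Since $\mu_z(a',[T])\ge-v$,

$$\gamma_1=\frac{v-\mu_z(a,[T])}2+\frac1{24},\qquad\gamma_2=-\frac{3v+\mu_z(a',[T])}2+\frac1{24}\le-v+\frac1{24}.$$

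Hence $\min_q\gamma_q\le(2\gamma_1+\gamma_2)/3\le-\mu_z(a,[T])/3+1/24$. An inconsistent $a$ has $\mu_\theta(a,[T])\ge1/4$, so in both cases

$$a\text{ is not consistent with }\theta\quad\Longrightarrow\quad\min_q\gamma_q(b;\theta)\le-\eta.\tag{5}$$

The formulas also show that $\gamma_q$ is $2$-Lipschitz in $z$ for the norm $\|\cdot\|_\infty$, that $|\gamma_q|\le5$, and that $|\Phi_z|\le3T$.

Define $P_q=2\gamma_q-\gamma_{\min}$, where $\gamma_{\min}=\min\{\gamma_1,\gamma_2\}$. Then $P_q$ is $6$-Lipschitz in $z$, $|P_q|\le15$, and $\min_qP_q=\gamma_{\min}$. If $y_1,y_2\ge0$, $y_1+y_2=1$ and $y_q\ge1/2$, then for every $z$,

$$y_1P_1+y_2P_2=\gamma_{\min}+2\sum_{q'}y_{q'}(\gamma_{q'}-\gamma_{\min})\ \ge\ \gamma_q.\tag{6}$$

**Step 2: coordinates and weights.** The set $U$ and the weights are given by the following table, in which $\chi\in\{1,2\}$.

| Coordinate $u$ | Weight $\mathbf c_u(z)$ |
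|---|---|
| $(j,\chi,b',b)$, where $0\le j<\ell$ and a walk of $\chi2^j$ steps leads from $b'$ to $b$ | $(\Phi_z(b)-\Phi_z(b'))/(\chi2^j)$ |
| $(\ell,\chi,b)$ | $\Phi_z(b)/T$ |
| $(b,1)$ and $(b,2)$ | $P_1(b;z)$ and $P_2(b;z)$ |
| $(b,0)$ | $-P_1(b;z)-P_2(b;z)$ |
| $\mathrm{up}$ | $\eta/2$ |
| $\mathrm{slack}$ | $0$ |

All weights lie in $[-30,30]$, and $|U|\le(2\ell+7)16^T\le64^T$.

**Step 3: a sparse, slowly moving encoding of the potential.** A *history* $H$ consists of an integer $s$ and a walk $(b^i)_{i\le s}$, in which each vertex is a successor of the previous one. Histories exist because the graph has cycles. The *current vertex* of $H$ is $b^s$. Let $H_q$ be the history obtained by appending its $q$-th successor at time $s+1$.

For $i\in\mathbb Z$, let $\chi_i=1$ if $i$ is even and $\chi_i=2$ if $i$ is odd. Put

$$u(j,i)=\big(j,\ \chi_i,\ b^{(i-1-\chi_i)2^j},\ b^{(i-1)2^j}\big)\quad(j<\ell),\qquad u(\ell,i)=\big(\ell,\ \chi_i,\ b^{(i-1)T}\big),$$

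$$\mathbf m(H)=\sum_{j=0}^\ell\sum_{i\in\mathbb Z}\big(2^j-|s+1-i2^j|\big)_+\,\mathbf e_{u(j,i)}.$$

A nonzero term has $(i-1)2^j\le s$, so $\mathbf m(H)$ is determined by $H$. Its entries sum to $\sum_j2^j=2T-1$.

At level $j$, both $s+1$ and $s+2$ lie in one interval $[i2^j,(i+1)2^j]$. So only the two distinct coordinates $u(j,i)$ and $u(j,i+1)$ occur at that level in $\mathbf m(H)$ or $\mathbf m(H_q)$. These two vectors therefore have joint support of size at most $2\ell+2$, and they differ by at most $1$ in each entry.

We claim that

$$\langle\mathbf c(z),\mathbf m(H)\rangle=\Phi_z(b^s).\tag{7}$$

Extend the walk arbitrarily into the future. Let $A_j:\mathbb R\to\mathbb R$ be linear between consecutive multiples of $2^j$, with $A_j(i2^j)=\Phi_z(b^{(i-1)2^j})$. Then

$$A_{j+1}(i2^j)=\begin{cases}\Phi_z(b^{(i-2)2^j}),&i\text{ even},\\[2pt]\tfrac12\big(\Phi_z(b^{(i-3)2^j})+\Phi_z(b^{(i-1)2^j})\big),&i\text{ odd}.\end{cases}$$

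In both cases, $(A_j-A_{j+1})(i2^j)=2^j\mathbf c_{u(j,i)}(z)$ for $j<\ell$. The function $A_j-A_{j+1}$ is also linear between consecutive multiples of $2^j$. Hence level $j<\ell$ contributes $(A_j-A_{j+1})(s+1)$ to the left side of (7). Level $\ell$ contributes $A_\ell(s+1)$. The sum telescopes to $A_0(s+1)=\Phi_z(b^s)$, which proves (7).

**Step 4: the feasible set.** For a history $H$ with current vertex $b$, put

$$w(H)=\mathbf m(H)+\mathbf e_{(b,0)}+\mathbf e_{(b,1)}+\mathbf e_{(b,2)}+\mathbf e_{\rm up}+3\mathbf e_{\rm slack},$$

$$w(H,y)=w(H)+\sum_{q=1}^2y_q\big(\mathbf e_{(b,q)}-\mathbf e_{\rm slack}\big),\qquad\mathbf v=\mathbf e_{\rm up}-\mathbf e_{\rm slack}.$$

By (7),

$$\langle\mathbf c(z),w(H,y)\rangle=\Phi_z(b)+\tfrac\eta2+y_1P_1+y_2P_2,\qquad\langle\mathbf c(z),\mathbf v\rangle=\tfrac\eta2.\tag{8}$$

The *triangle* of $H$ consists of the points

$$w(H,y)+(y_1+y_2)\mathbf v,\qquad y\ge0,\quad y_1+y_2\le1.$$

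For each $y\ge0$ with $y_1+y_2=1$, and each $q$ with $y_q\ge1/2$, there is a *slide*

$$\cos^2\!\omega\ w(H,y)+\sin^2\!\omega\ w(H_q)+\Big(1-\frac{2\omega}\pi\Big)\mathbf v,\qquad0\le\omega\le\frac\pi2.\tag{9}$$

It starts on the far edge of the triangle of $H$, and ends at the corner $y=0$ of the triangle of $H_q$.

Let $W$ be the union of all triangles and slides. The vectors $w(H)$ have bounded integer entries, so there are finitely many of them, and $W$ is compact. Each $w\in W$ is nonnegative, has entry sum $2T+6$, and has at most $(2\ell+2)+6+2=r$ nonzero entries. Its $\mathrm{up}$ and $\mathrm{slack}$ entries are at least $1$.

Let $\psi$ be the inverse of $\varphi$ on $[0,\infty)$, so that $\psi'(w)=\max\{1,(2w)^{-1/2}\}$ for $w>0$. Let $X_0$ be the image of $W$ under $\psi$, applied to each coordinate. Property (i) follows.

The decoder selects a vertex $b=(a,I)$ that maximizes $x_{(b,0)}$, with ties broken in a fixed order, and returns $a$.

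**Step 5: every point is revealing or descending.** Let $x=\psi(w)$ with $w\in W$, and put $\bar{\mathbf c}=\frac1m\sum_i\mathbf c(z_i)$. Then $E(x)=\langle\bar{\mathbf c},w\rangle$. The following three cases cover $W$.

*Case 1: $w$ lies on a slide with $\omega<\pi/2$.* This includes the far edges of all triangles. By (6) and (8), $\langle\mathbf c(z),w(H,y)\rangle\ge\langle\mathbf c(z),w(H_q)\rangle$ for every $z$. So as $\omega$ grows, the first two terms of (9) together do not increase $E$. The last term decreases it at rate $\eta/\pi\ge\eta/4$.

It remains to bound the speed. The $\mathrm{up}$ and $\mathrm{slack}$ entries move at rate at most $1+2/\pi<2$, in a range where $\psi'=1$. Every other entry has the form $w_u=A\cos^2\omega+B\sin^2\omega$, with $A,B\ge0$ and $D=|A-B|\le2$. For such an entry,

$$|w_u'|=2D\sin\omega\cos\omega\le2,\qquad w_u\ge D\sin^2\!\omega\cos^2\!\omega.$$

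If $D>0$, this gives $|w_u'|/\sqrt{2w_u}\le\sqrt{2D}\le2$ for $0<\omega<\pi/2$. Thus each $\psi(w_u)$ is $2$-Lipschitz in $\omega$. At most $r$ coordinates move, so $x$ is descending.

*Case 2: $w$ lies in a triangle with $y_1+y_2<1$, and the current vertex $b=(a,I)$ has $a$ inconsistent with $\theta$.* By (5), some $q$ has $P_q(b;\theta)\le-\eta$. Increase $y_q$. By (8) and the Lipschitz bound on $P_q$, the derivative of $E$ is at most

$$-\eta+6\nu+\frac\eta2=-\frac\eta4.$$

Only the entries $(b,q)$, $\mathrm{up}$ and $\mathrm{slack}$ move, and all three are at least $1$. The speed of $x$ is therefore $\sqrt6\le2\sqrt r$, and $x$ is descending.

*Case 3: $w$ lies in a triangle whose current vertex $b=(a,I)$ has $a$ consistent with $\theta$.* Here $x_{(b,0)}=\psi(1)=3/2$, and $x_{(b',0)}=0$ for every $b'\ne b$. A perturbation of norm below $3/4$ does not change the maximizer, so $x$ is revealing. ∎

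### B. Proof of Lemma 3

Let $\bar a_t(\theta)=\mathbb E[a_t\mid\theta]$. The noise density, extended by zero, is continuously differentiable. Differentiating under the integral gives

$$\partial_t\bar a_t(\theta)=\sum_{i=1}^m\mathbb E[a_t\Lambda_{it}\mid\theta],\qquad\Lambda_{it}=\frac\pi\nu\tan\frac{\pi\xi_{it}}2.$$

The $\Lambda_{it}$ are independent, with mean zero and variance $\pi^2/\nu^2$. Integration by parts in $\theta_t$ gives $\mathbb E[2\theta_t\bar a_t]=\mathbb E[(1-\theta_t^2)\partial_t\bar a_t]$. Define vectors $Z_i$ by $Z_{it}=(1-\theta_t^2)\Lambda_{it}$. Then

$$2\,\mathbb E\langle a,\theta\rangle=\sum_{i=1}^m\mathbb E\langle a,Z_i\rangle.\tag{10}$$

Fix $i$. Let $a'$ be the output when $z_i$ is replaced by a copy that is independent given $\theta$. Condition on $\theta$ and both datasets. Apply DP to the positive and negative parts of $a\mapsto\langle a,Z_i\rangle$, which are bounded by $\|Z_i\|_1$. Taking expectations,

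$$\mathbb E\langle a,Z_i\rangle\le\mathbb E\langle a',Z_i\rangle+(e^\epsilon-1)\,\mathbb E|\langle a',Z_i\rangle|+2\delta\,\mathbb E\|Z_i\|_1.$$

Given $\theta$, the vectors $a'$ and $Z_i$ are independent. So the first term vanishes, and $\mathbb E|\langle a',Z_i\rangle|\le\pi\sqrt Q/\nu$. Also $\mathbb E\|Z_i\|_1\le\pi Q/\nu$ and $e^\epsilon-1\le2\epsilon$. Substituting into (10) proves the lemma. ∎

## Appendix E. Proof of Proposition 1

Apply the proof of Theorem 2 with $\alpha/2$ in place of $\alpha$. All steps but the last exceed $\alpha/(12L)$, and their squares sum to at most $4\Delta/L$. So some point of slope at most $\alpha/2$ lies within distance $48\Delta/\alpha+\alpha/(12L)$ of $x^0$.

The $k$-sparse vectors in this ball have a public $(\alpha/L)$-net $\mathcal Y$ with $|\mathcal Y|\le d^k(2+96L\Delta/\alpha^2)^k$. Give each $y\in\mathcal Y$ the score

$$\min\Big\{2\alpha,\ \inf\{S(x):x\in\operatorname{dom}h,\ \|x-y\|\le\alpha/L\}\Big\}.$$

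Replacing a record changes $F$ by a $(2G/n)$-Lipschitz function, so each score changes by at most $2G/n$. Some score is at most $\alpha/2$.

The exponential mechanism [16, Section 3.4] is $(\epsilon,0)$-DP. With probability at least $2/3$, it selects a point of score at most $\alpha/2+4G\ln(3|\mathcal Y|)/(n\epsilon)$. For the stated $n$ this is below $\alpha$, so the point is weakly $\alpha$-stationary. ∎
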